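\documentclass[a4paper]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,indentfirst}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{thmintro}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Selling Many I.I.D.\ Items to a Unit-Demand Buyer:\\ When Is One Price Exactly Optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller offers $n$ items to a unit-demand buyer whose values are i.i.d.\ from $F$. For uniform $F$, Hashimoto, Kuwahara and Nonaka (2025) showed that one common price is optimal among all randomized mechanisms once $n$ is large. We ask for which distributions this happens. Suppose that $F$ has a positive density on a bounded interval, continuously differentiable near the upper endpoint and nonzero there. No shape restriction is imposed. We define a number $\Gamma(F)$ by minimizing an explicit linear functional over nondecreasing log-convex functions of one variable. If $\Gamma(F)>0$, uniform pricing is the unique optimal mechanism for all large $n$. If $\Gamma(F)<0$, lotteries beat it for all large $n$. The case $\Gamma(F)=0$, which we do not decide, occurs for at most one translate of any distribution. In all three cases the loss from uniform pricing is exponentially small in $n$, and we find the exact exponent when $\Gamma(F)<0$. Finally, under a mild tail condition, a density that vanishes at the top of its support makes uniform pricing suboptimal for all large $n$.
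\end{abstract}

\section{Introduction}
Sellers with large catalogues of substitutes often charge one price for every item. A seller could instead offer discounted lotteries over items, and so separate buyers with strong preferences from buyers who are nearly indifferent. Whether she gains from doing so is a multidimensional screening problem. Duality reduces it to a stochastic dominance relation in $n$ dimensions (Daskalakis, Deckelbaum and Tzamos, 2017; Kash and Frongillo, 2016), but that relation is difficult to verify for a given distribution.

Hashimoto, Kuwahara and Nonaka (2025) obtained two usable answers. Uniform pricing is optimal for every $n$ if $F$ is scale-monotone, which amounts to $xf(x)/F(x)$ being nondecreasing. For $U[c,c+1]$, it is optimal exactly when $c\le c_n^*$, and $c_n^*\to\infty$. The last fact says that enough variety removes all gains from screening. They explain it by the concentration of the buyer's highest value near the top of the support.

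That concentration occurs for every bounded distribution. We show that the conclusion holds for some and fails for others, and we locate the boundary. The answer depends on rare buyers, whose $n$ values look like a sample from a distribution other than $F$. Incentive compatibility limits which of these buyers a seller can favor. As $n$ grows, she can concentrate extra rent only on distributions whose likelihood ratio to $F$ is nondecreasing and \emph{log-convex}, and on their limits. This turns the $n$-dimensional problem into a one-dimensional one.

\subsection{Our results}
Let $F$ have a positive density $f$ on $(a,b)$, where $0\le a<b$. Call $F$ \emph{regular at the top} if $b<\infty$, $f$ is continuously differentiable near $b$, and $f(b)>0$. Let $\Psi$ be the set of positive, nondecreasing, log-convex Lipschitz functions on $[a,b]$, and put
\begin{equation}\label{eq:Gamma}
\Lambda(\psi)=bf(b)\psi(b)-\int_a^b xf(x)\psi'(x)\,dx,
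\qquad
\Gamma(F)=\inf_{\psi\in\Psi}\frac{\Lambda(\psi)}{\int\psi\,dF}.
\end{equation}

\begin{thmintro}
Let $F$ be regular at the top. If $\Gamma(F)>0$, uniform pricing is the unique optimal mechanism for all large $n$. If $\Gamma(F)<0$, it is suboptimal for all large $n$.
\end{thmintro}

If $xf(x)$ is unimodal, the sign of $f(b)+bf'(b)$ decides the matter, provided it is not zero. In general the whole density matters. For example, let $f$ be constant on each half of $[0,1]$ and $s>1$ times as high on the lower half. None of these distributions is scale-monotone. Uniform pricing is eventually optimal if $s<s^*$ and eventually suboptimal if $s>s^*$, where $s^*\approx6.88$.

Our second result measures what is at stake. Let $\Delta_n$ be the optimal revenue minus the revenue of the best uniform price.

\begin{thmintro}
Let $F$ be regular at the top. Then $\Delta_n$ is exponentially small in $n$. If $\Gamma(F)<0$, then $\Delta_n=e^{-(I(F)+o(1))n}$, where
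\begin{equation}\label{eq:I}
I(F)=\inf\Big\{\int\psi\log\psi\,dF:\ \psi\in\Psi,\ \int\psi\,dF=1,\ \Lambda(\psi)<0\Big\}.
\end{equation}
\end{thmintro}

The third result covers the exponential, half-normal and lognormal distributions, among others.

\begin{thmintro}
Let $b\le\infty$. Suppose that $x^2f(x)$ is continuously differentiable and nonincreasing on some interval $(b_0,b)$, and tends to $0$ as $x\uparrow b$. Then uniform pricing is suboptimal for all large $n$.
\end{thmintro}

How large $n$ must be depends on $F$. Our proof of optimality uses compactness and gives no explicit bound.

\subsection{Related work}
Thanassoulis (2004) showed that lotteries can help to sell two substitutes, by adding a lottery to a menu of posted prices. Our improving mechanisms follow that idea, with a family of lotteries suited to many items. Pavlov (2011) and Thirumulanathan, Sundaresan and Narahari (2019) solved two-item problems with uniform values. Haghpanah and Hartline (2014, 2021) gave sufficient conditions for uniform pricing with any number of items. We borrow their method of integrating incentive constraints along paths of constant conditional quantiles, which Noda and Okada (2026) also use for residual surplus. In those papers a shape restriction gives the resulting terms the right sign pointwise. Here the sign can be wrong pointwise, and we recover it on average from the convexity of the buyer's utility.

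Cai and Daskalakis (2011) proved that a single price is approximately optimal for many i.i.d.\ items with monotone hazard rate. For distributions regular at the top, a comparison with the full surplus bounds $\Delta_n$ only by a quantity of order $(\log n)/n$. Additive buyers behave differently. Pure bundling is asymptotically optimal (Armstrong, 1999), but for uniform values it is not exactly optimal when $n$ is large (Daskalakis et al., 2017). Basford and Condorelli (2026) recently proved that the Straight-Jacket Auction is optimal for an additive buyer with any number of $U[0,1]$ items.

Our limit argument combines two classical ideas. One is the proof of de Finetti's theorem through empirical measures (Diaconis and Freedman, 1980). The other is the link between Schur-convexity of $\psi(x)\psi(x')$ and log-convexity of $\psi$ (Marshall and Olkin, 1979).

\section{Model}
There are $n\ge2$ items and one buyer, who can consume at most one item. Her values $t_1,\dots,t_n$ are i.i.d.\ with CDF $F$ and a density $f$ that is positive on $(a,b)$ and zero outside $[a,b]$. The seller may use lotteries. By Rochet (1985), incentive compatible and individually rational mechanisms correspond to nonnegative convex utility functions $u$ with $\partial_ju\ge0$ and $\sum_j\partial_ju\le1$ almost everywhere. We call such $u$ \emph{feasible}. The allocation is $\nabla u$, and the seller maximizes
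\[
\Rev(u)=\E[t\cdot\nabla u(t)-u(t)].
\]
We identify mechanisms that have the same $u$.

Write $N=n-1$ and
\[
G=1-F^n,\qquad \varphi=nF^Nf,\qquad r=f/F,\qquad v(m)=m\varphi(m)-G(m).
\]
Thus $\varphi$ is the density of the highest value. Let $p=p_n$ maximize $pG(p)$. \emph{Uniform pricing} is the mechanism $u^*(t)=(\max_jt_j-p)_+$, and $\Delta_n=\sup_u\Rev(u)-pG(p)$. For each $x<b$ we have $xG(x)\to x$. Hence $pG(p)\to b$ and $p\to b$. Under either of our assumptions, the first-order condition $v(p)=0$ therefore holds for large $n$.

\section{The results for distributions regular at the top}
\subsection{Results}
\begin{asm}\label{asm}
$b<\infty$, and $f$ is positive and continuously differentiable on $[b_0,b]$ for some $b_0\in(a,b)$.
\end{asm}
This assumption is in force throughout the section. Below $b_0$ the density may be discontinuous or unbounded. The letter $C$ denotes positive constants that depend only on $F$.

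\begin{thm}\label{thm:main}
If $\Gamma(F)>0$, then $u^*$ is the unique maximizer of $\Rev$ for all large $n$. If $\Gamma(F)<0$, then $\Delta_n>0$ for all large $n$.
\end{thm}

\begin{thm}\label{thm:rate}
We have $\Delta_n\le e^{-n/C}$ for all large $n$. If $\Gamma(F)<0$, then $0<I(F)<\infty$ and $\frac1n\log\Delta_n\to-I(F)$.
\end{thm}

Subsections \ref{sub:paths}--\ref{sub:sketch} set up the proofs, which are completed in Appendices \ref{app:suff} and \ref{app:nec}.

\subsection{Analysis of $\Gamma$}\label{sub:Gamma}
On $[b_0,b]$ let $\kappa(x)=1+xf'(x)/f(x)$. The next proposition gives direct tests for the sign of $\Gamma$.

\begin{prop}\label{prop:tests}
\begin{enumerate}[(i)]
\item $\Gamma(F)\le\kappa(b)$.
\item If $\kappa(b)>0$ and $xf(x)\le bf(b)$ for all $x$, then $\Gamma(F)>0$.
\item Suppose that $\kappa(b)>0$ and that $xf(x)$ has bounded variation. Let $\mu$ be its distributional derivative on $(-\infty,b)$. Suppose that $\mu\le0$ on an interval $[x_1,x_2]\subset(a,b)$, possibly a point, and $\mu\ge0$ elsewhere. Put
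\[
M(\lambda)=bf(b)-\lambda\int_a^bxf(x)e^{-\lambda(b-x)}dx .
\]
Then $\Gamma(F)>0$ if and only if $M(\lambda)>0$ for all $\lambda\ge0$, and $\Gamma(F)<0$ if and only if $M(\lambda)<0$ for some $\lambda\ge0$.
\end{enumerate}
\end{prop}

Parts (i) and (ii) give the test for unimodal $xf(x)$. For instance, for $f\propto e^{-\lambda x}$ on $[0,1]$, uniform pricing is eventually optimal if $\lambda<1$ and eventually suboptimal if $\lambda>1$.

Part (iii) applies to the two-level density of the introduction. There $M(2z)$ has, for $z>0$, the sign of $s(1-e^{-z})+e^z-1-(s-1)z$. Hence
\[
s^*=\min_{z>0}\frac{e^z-1+z}{e^{-z}-1+z}\approx6.88 .
\]
The pointwise condition in (ii) reaches only $s\le2$.

Every distribution also has a counterpart of $\lim_n c_n^*$.

\begin{prop}\label{prop:shift}
Let $[a,b]=[0,1]$, and let $F^{(c)}$ be the translate of $F$ to $[c,c+1]$, $c\ge0$. Define
\[
c_\infty=\inf_{\psi}\frac{\int_0^1(1-x)f\psi'\,dx}{\int_0^1f\psi'\,dx-f(1)\psi(1)}-1\ \in(-1,\infty],
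\]
where $\psi$ ranges over the members of $\Psi$ that make the denominator positive. Then $\Gamma(F^{(c)})>0$ for $c<c_\infty$, and $\Gamma(F^{(c)})<0$ for $c>c_\infty$.
\end{prop}

For the uniform distribution the denominator is $-\psi(0)$, so $c_\infty=\infty$. Both propositions are proved in Appendix \ref{app:Gamma}.

\subsection{Revenue along quantile paths}\label{sub:paths}
Given that the highest value is $m$, the other $N$ values are i.i.d.\ on $[a,m]$ with CDF $F_m=F/F(m)$ and density $f_m=f/F(m)$. We realize them for all $m$ at once as
\[
X_j=F^{-1}(U_jF(m)),\qquad U_1,\dots,U_N\ \text{i.i.d.\ uniform on }[0,1],
\]
and we set $Q=\frac1N\sum_jU_j-\frac12$.

\begin{dfn}
A function $g$ on $[a,m]^N$ is admissible if it is $C^1$, symmetric, convex and nondecreasing. We evaluate it at $X$ and write $\|g\|=\E|g|$ and
\[
Rg=\sum_j(m-X_j)\partial_jg,\quad
Sg=\sum_j\Big(1-\frac{r(m)}{r(X_j)}\Big)\partial_jg,\quad
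S^*g=\sum_j\Big|1-\frac{r(m)}{r(X_j)}\Big|\partial_jg .
\]
A cutoff is a symmetric function $\omega(U)\in[0,1]$, given for each $N$, that changes by $O(1/N)$ when one $U_j$ is changed.
\end{dfn}

Let $\omega^{(1)}$ be $\omega$ with $U_1$ replaced by $0$. The marginal $\psi_\omega(x)=\E[\omega^{(1)}g(x,X_2,\dots,X_N)]$ is convex and nondecreasing. Define
\[
\Lambda_m(\psi)=mf_m(m)\psi(m)-\int_a^mxf_m(x)\psi'(x)\,dx .
\]

\begin{lem}\label{lem:basic}
For large $N$, $m\in[(b_0+b)/2,b]$, admissible $g$ and a cutoff $\omega$:
\begin{enumerate}[(a)]
\item $\E[\omega S^*g]\le C\,\E[\omega Rg]+O(\|g\|)$;
\item $C^{-1}N\E[\omega Qg]-O(\|g\|)\le\E[\omega Rg]\le CN\E[\omega Qg]+O(\|g\|)$;
\item $\E[\omega(Rg-mSg+mNr(m)g)]=N\Lambda_m(\psi_\omega)+O(\|g\|)$;
\item $\E|g-\E g|\le C\,\E Rg$ and $\E Rg\le CN\|g\|$;
\item $g\ge-CN^3\|g\|$ everywhere.
\end{enumerate}
The error terms are uniform in $m$ and $g$, and vanish when $\omega\equiv1$.
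\end{lem}

Let $u$ be smooth, symmetric and feasible. For $m\ge p$, its rent in excess of uniform pricing is described by the admissible function
\[
g_m(x)=u(m,x)-(m-p)-\bar w,
\]
where the constant $\bar w$ is chosen so that $\E g_b=0$. Abbreviate $R=Rg_m$, $S=Sg_m$ and $S^*=S^*g_m$. Let $P=1-\sum_{i=1}^n\partial_iu(m,X)$. So $P$ is the probability of receiving nothing, and $R\in[0,b]$ is the value lost by receiving an item other than the favorite. We measure the total distortion by
\[
\cE=\cE(u)=\int_p^b\E[vP+\varphi R]\,dm .
\]

\begin{lem}\label{lem:identity}
For large $n$ we have $pG(p)-\Rev(u)=L_Z+L_W$, where
\[
L_Z=F(p)^n\,\E\big[Ru-pSu+(pnr(p)+1)u\big],\qquad
L_W=\int_p^b\E[vP+\varphi R-GS]\,dm .
\]
In $L_Z$, $u$ is treated as an admissible function of $n$ variables, with $m=p$.
\end{lem}

\begin{lem}\label{lem:coercive}
Fix $K>0$ and let $J_K=[p,p+K/N]$. For large $n$ we have $J_K\subset[p,b]$ and
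\[
N\int_{J_K}\|g_m\|\,dm\le C(1+K)\,\cE .
\]
\end{lem}

These three lemmas are proved in Appendix \ref{app:paths}.

\subsection{Log-convex tilts}\label{sub:tilts}
For $d=1,2$, let $\cK_d$ be the cone of finite nonnegative measures on $[a,b]^d$ whose restriction to $[a,b)^d$ has a symmetric, convex, nondecreasing density with respect to $F^{\otimes d}$. If $\eta\in\cK_1$ has density $\psi$, put
\[
\ell(\eta)=b_0f(b_0)\psi(b_0)-\int_a^{b_0}xf\psi'\,dx+\int_{[b_0,b]}\kappa\,d\eta .
\]
This functional is linear, and integration by parts gives $\ell(\psi F)=\Lambda(\psi)$ for $\psi\in\Psi$. We give the probability measures on $[a,b]$ the Wasserstein-1 distance. They then form a compact space with the weak topology.

\begin{dfn}
The set of tilts is $\cL=\{\eta\text{ a probability measure}:\eta\otimes\eta\in\cK_2\}$.
\end{dfn}

\begin{lem}\label{lem:tilts}
The set $\cL$ is compact. Each $\eta\in\cL$ has the form $\psi F+\alpha\delta_b$, where $\alpha\ge0$ and $\psi$ is either zero or positive, nondecreasing and log-convex on $[a,b)$. The functional $\ell$ is continuous on $\cK_1$, and $\Gamma(F)=\min_\cL\ell$.
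\end{lem}

The tilts at which lotteries may be profitable form the compact set $\cB=\{\eta\in\cL:\ell(\eta)\le0\}$. It is empty exactly when $\Gamma(F)>0$. Let $\eta_N$ be the empirical measure of $F^{-1}(U_1),\dots,F^{-1}(U_N)$. For $\varepsilon,\rho>0$ define the cutoffs
\begin{equation}\label{eq:cutoff}
\chi=\min\{1,(Q/\varepsilon-1)_+\},\quad
\xi=\min\{1,(2-\dist(\eta_N,\cB)/\rho)_+\},\quad
\omega=\chi(1-\xi),
\end{equation}
with $\xi\equiv0$ if $\cB$ is empty. None of them depends on $m$. By compactness there is $\gamma>0$, depending only on $F$ and $\rho$, such that $\ell\ge\gamma$ on all tilts at distance at least $\rho$ from $\cB$.

\begin{lem}\label{lem:key}
Fix $\varepsilon$ and $\rho$. As $N\to\infty$ and $m\to b$, uniformly over admissible $g$:
\begin{enumerate}[(a)]
\item $\E[\omega g]=\E[\omega|g|]+o(1)\|g\|$;
\item $C^{-1}\varepsilon N\E[\omega|g|]-o(N)\|g\|\le\E[\omega Rg]\le CN\E[\omega|g|]+o(N)\|g\|$;
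\item $\E[(1-\omega)Rg]\le(C\varepsilon+o(1))N\|g\|+\E[\xi Rg]$;
\item $\E[\omega(Rg-mSg+mNr(m)g)]\ge\gamma N\E[\omega|g|]-o(N)\|g\|$.
\end{enumerate}
\end{lem}

Part (d) is where log-convexity enters. Both lemmas are proved in Appendix \ref{app:tilts}.

\subsection{Proof sketch of the upper bound}\label{sub:sketch}
Let $\beta_N=\Pr[\dist(\eta_N,\cB)\le2\rho]$, which is zero if $\cB$ is empty. The upper bounds in both theorems come from one inequality.

\begin{prop}\label{prop:upper}
For each $\rho>0$ there is $\delta>0$ such that, for all large $n$ and all symmetric feasible $u$,
\[
\Rev(u)\le pG(p)-\delta\,\cE(u)-\E[u(t)\one\{\max\nolimits_jt_j<p\}]+C(\beta_N+\beta_n).
\]
\end{prop}

\begin{proof}[Proof sketch]
The only possible gain in $L_W$ is the term $GS$. Since $\varphi$ grows at a rate of order $N$, the loss $\varphi R$ outweighs it unless $m$ is within $O(1/N)$ of $p$. In that window we divide the buyers into three groups. Those with $Q\le2\varepsilon$ yield at most a small multiple of $\cE$, by Lemmas \ref{lem:key}(c) and \ref{lem:coercive}. Those near $\cB$ have probability at most $\beta_N$. For the rest, a second integration by parts and Lemma \ref{lem:key}(d) show a net loss. The term $L_Z$ is handled by the same division. The full proof is in Appendix \ref{app:suff}.
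\end{proof}

\section{The results for densities that vanish at the top}
We now drop Assumption \ref{asm} and allow $b=\infty$.

\begin{thm}\label{thm:thin}
Suppose that $x^2f(x)$ is continuously differentiable and nonincreasing on $(b_0,b)$ for some $b_0\in(a,b)$, and tends to $0$ as $x\uparrow b$. Then $\Delta_n>0$ for all large $n$.
\end{thm}

The proof is in Appendix \ref{app:nec}. The theorem applies to every beta distribution whose second parameter exceeds $1$. Those distributions are therefore not scale-monotone, and the mention of beta distributions in Hashimoto et al.\ (2025) should be read as excluding them.

\section{Conclusion}
For i.i.d.\ values that are regular at the top, variety makes one price optimal up to an exponentially small error. Whether the error is eventually zero is decided by the sign of $\Gamma(F)$, whenever $\Gamma(F)\ne0$. We leave open the case $\Gamma(F)=0$, densities that are unbounded at the top, explicit bounds on the required number of items, and items with different distributions.

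\section{Appendix}
\subsection{Omitted proofs in Subsection \ref{sub:paths}}\label{app:paths}
We first record some facts about $p$. Since $pG(p)\to b$, we have $F(p)^n\to0$. Hence $N(b-p)\to\infty$ and $\varphi(p)=G(p)/p\to1/b$. For large $n$, on $[b_0,b]$,
\begin{equation}\label{eq:growth}
\varphi'/\varphi=Nr+f'/f\in[N/C,CN],\qquad v'=\varphi\,(mNr+O(1)).
\end{equation}
Together with $v(p)=0$, this gives, on $[p,b]$,
\begin{equation}\label{eq:v}
\varphi\ge1/C,\qquad N(m-p)/C\le v\le b\varphi,\qquad v\ge G(p)-G .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
Let $\psi$ be convex, nondecreasing and Lipschitz on $[a,m]$, and put $\langle\psi\rangle=\int_{b_0}^m(m-x)\psi'\,dx$. Since $\psi'$ is nondecreasing, $\psi'\le C\langle\psi\rangle$ on $[a,b_0]$. Therefore
\begin{equation}\label{eq:compare}
\int_a^m|k|\psi'\,dx\le C\langle\psi\rangle
\quad\text{whenever }\int_a^m|k|\,dx\le C\text{ and }|k|\le C(m-x)\text{ on }[b_0,m].
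\end{equation}
This applies to the kernels
\[
k_R=(m-x)f_m,\qquad k_Q=\tfrac12F_m(1-F_m),\qquad k_S=f_m-r(m)F_m,
\]
which vanish at $m$ and are Lipschitz on $[b_0,m]$. The first two are also at least $(m-x)/C$ there. So $\int k_R\psi'$ and $\int k_Q\psi'$ are within a constant factor of each other, and $\int|k_S|\psi'\le C\int k_R\psi'$.

Take $\omega\equiv1$ and $\psi=\psi_\omega$. Symmetry and one integration by parts give
\[
\E Rg=N\!\int k_R\psi',\quad \E Sg=N\!\int k_S\psi',\quad \E S^*g=N\!\int|k_S|\psi',\quad
\E[Qg]=\int k_Q\psi',\quad \E g=\int\psi\,dF_m .
\]
This proves (a) and (b), and hence $\E Rg\le CN\|g\|$. It also proves (c), because $\int F_m\psi'=\psi(m)-\int\psi\,dF_m$ and $r(m)=f_m(m)$.

For a general cutoff, use symmetry to reduce each sum to its first term, and then replace $\omega$ by $\omega^{(1)}$. The five formulas hold with $\omega$ inserted in the expectations. The error is $O(1/N)\E[Rg+S^*g]=O(\|g\|)$ in the first three, and $O(\|g\|/N)$ in the last two. This gives (a)--(c).

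For the first inequality in (d), replace the coordinates of $X$ one at a time by independent copies. Since $g$ is monotone, each replacement changes $g$ by $2\int F_m(1-F_m)\psi'$ in expected absolute value, where $\psi$ is the marginal for $\omega\equiv1$. Hence $\E|g-\E g|\le4N\int k_Q\psi'\le C\E Rg$.

For (e), the event $\{\max_jX_j\le m-N^{-2}\}$ has probability at least $1/2$ for large $N$. On it, convexity gives $g(a,\dots,a)\ge g-bN^2Rg$. Average over the event and use (d). The minimum of $g$ is $g(a,\dots,a)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:identity}]
Since $f>0$, the function $F^{-1}$ is absolutely continuous. So $X_j$ is absolutely continuous in $m$, with derivative $r(m)/r(X_j)$. It follows that
\begin{equation}\label{eq:flow}
\frac{d}{dm}\,g_m(X)=-P-S .
\end{equation}
The right side is integrable by Lemma \ref{lem:basic}(a).

Let $\psi(x)=\E u(x,X)$, with $X$ taken at $m=p$. The revenue from types in $[a,p]^n$ is $F(p)^n\big(n\int xf_p\psi'-\int\psi\,dF_p\big)$. Also $G(p)=p\varphi(p)=F(p)^nnpf_p(p)$. So this revenue equals
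\[
G(p)\psi(p)-F(p)^n\Big(n\Lambda_p(\psi)+\int\psi\,dF_p\Big)=G(p)\psi(p)-L_Z,
\]
by Lemma \ref{lem:basic}(c).

A type $(m,X)$ with $m\ge p$ pays $p-mP-R-(g_m+\bar w)$. Since $\E g_p+\bar w=\psi(p)$, integration by parts and \eqref{eq:flow} give
\[
\int_p^b\varphi\,(\E g_m+\bar w)\,dm=G(p)\psi(p)-\int_p^bG\,\E[P+S]\,dm .
\]
So the revenue from these types is $pG(p)-G(p)\psi(p)-L_W$. Add the two expressions.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coercive}]
Put $D(m)=\int_m^b\E[P+S^*]$. By \eqref{eq:flow}, $\E|g_m-g_b|\le D(m)$, where each function is evaluated along the path. In particular $|\E g_m|\le D(m)$. Lemma \ref{lem:basic}(d) now gives
\[
\|g_b\|\le\|g_m\|+D(m)\le C\,\E Rg_m+2D(m).
\]
Integrate against $\varphi\,dm$ over $[p,b]$. By \eqref{eq:v} and Lemma \ref{lem:basic}(a), $\int_p^b\E S^*\le C\cE$ and
\[
\int_p^b\varphi D=\int_p^b(G(p)-G)\,\E[P+S^*]\le C\cE .
\]
Hence $\|g_b\|\le C\cE$, and so $\|g_m\|\le C\cE+\int_m^b\E P$. Integrating over $J_K$ and using \eqref{eq:v},
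\[
N\int_{J_K}\|g_m\|\,dm\le CK\cE+\int_p^bN(m-p)\,\E P\,dm\le C(1+K)\cE .\qedhere
\]
\end{proof}

\subsection{Omitted proofs in Subsection \ref{sub:tilts}}\label{app:tilts}
We use the following observation twice.

\medskip\noindent\textbf{Closure property.} \emph{Let $\nu_k\to\nu$ weakly be finite nonnegative measures on $[a,b]^d$, and let $m_k\to b$. Suppose that $\nu_k$ has on $[a,m_k)^d$ a symmetric, convex, nondecreasing density $h_k$ with respect to $F^{\otimes d}$. Then $\nu\in\cK_d$. If $d=1$, the expression defining $\ell$, evaluated at $\nu_k$, converges to $\ell(\nu)$.}

\medskip
Indeed, monotonicity bounds $h_k(x,\dots,x)(F(m_k)-F(x))^d$ by the mass of $\nu_k$. So the $h_k$ are eventually uniformly bounded on $[a,x]^d$ for each $x<b$. By convexity, every subsequence has a further subsequence that converges locally uniformly on $(a,b)^d$. By bounded convergence, the limit is a density of $\nu$ on $[a,b)^d$. It is continuous on $(a,b)^d$, so it does not depend on the subsequence. If $d=1$, the derivatives $h_k'$ converge almost everywhere and boundedly on $(a,b_0)$, and $\nu$ has no atom at $b_0$. Thus each of the three terms of $\ell$ converges.

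\begin{proof}[Proof of Lemma \ref{lem:tilts}]
By the closure property, $\cK_1$ and $\cK_2$ are closed and $\ell$ is continuous on $\cK_1$. Hence $\cL$ is compact.

Let $\eta\in\cL$ with $\eta\ne\delta_b$, and let $h$ be the density of $\eta\otimes\eta$. Choose $x_0<b$ with $\eta([a,x_0])>0$. On $[a,b)$, the measure $\eta$ has the convex nondecreasing density $\psi(x)=\int_a^{x_0}h(x,x')\,dF(x')/\eta([a,x_0])$. By continuity, $h(x,x')=\psi(x)\psi(x')$ on $(a,b)^2$. Since $h$ is symmetric and convex,
\[
\psi\Big(\frac{x+x'}2\Big)^2\le\frac{h(x,x')+h(x',x)}2=\psi(x)\psi(x').
\]
If $\psi$ vanished at one interior point, this inequality and monotonicity would make it vanish on $(a,b)$. So $\psi$ is positive and log-convex. It extends continuously to a positive value at $a$.

For $\psi\in\Psi$, the function $\psi(x)\psi(x')$ is log-convex and hence convex. So the normalization of $\psi F$ lies in $\cL$, and $\min_\cL\ell\le\Gamma(F)$.

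Conversely, let $\eta=\psi F+\alpha\delta_b\in\cL$. The normalizations of $e^{\lambda x}F$ converge to $\delta_b$ as $\lambda\to\infty$, so $\ell(\delta_b)\ge\Gamma(F)$. If $\psi\ne0$, replace $\log\psi$ on $[b-s,b]$ by a supporting line at $b-s$. This gives functions $\psi_s\in\Psi$ with $\psi_s\le\psi$ and $\psi_s\to\psi$ as $s\downarrow0$. By continuity, $\ell(\psi F)\ge\Gamma(F)\int\psi\,dF$. By linearity, $\ell(\eta)\ge\Gamma(F)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
We may assume $\|g\|=1$. Hoeffding's inequality gives $\Pr[|Q|\ge\varepsilon]\le2e^{-2\varepsilon^2N}$. By Lemma \ref{lem:basic}(e), $\E[g_-\one\{|Q|\ge\varepsilon\}]=o(1)$. Since $\varepsilon\le Q\le1/2$ wherever $\omega>0$, we obtain (a) and
\[
\varepsilon\E[\omega|g|]-o(1)\le\E[\omega Qg]\le\E[\omega|g|].
\]
Since $Q\le2\varepsilon$ wherever $\chi<1$, we also obtain $\E[(1-\chi)Qg]\le2\varepsilon+o(1)$. Parts (b) and (c) now follow from Lemma \ref{lem:basic}(b) and $1-\omega\le(1-\chi)+\xi$.

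For (d), consider any sequence of triples $(N,m,g)$ with $N\to\infty$ and $m\to b$. By Lemma \ref{lem:basic}(c), it suffices to find a subsequence along which
\begin{equation}\label{eq:goal}
\liminf\big(\Lambda_m(\psi_\omega)-\gamma\E[\omega|g|]\big)\ge0 .
\end{equation}
Define a measure on the space of probability measures by $\Pi_N(\cdot)=\E[\omega|g|\one\{\eta_N\in\cdot\}]$. Its mass is at most $1$, so we may assume that $\Pi_N\to\Pi$ weakly. By \eqref{eq:cutoff}, every point in the support of $\Pi$ is at distance at least $\rho$ from $\cB$.

We claim that the support of $\Pi$ lies in $\cL$. Let $T\ge0$ be a Lipschitz function of probability measures. Let $\tilde\omega$ be $\omega\,T(\eta_N)$ with $U_1$ and $U_2$ replaced by $0$, and put
\[
h_N(x,x')=\E[\tilde\omega\,g(x,x',X_3,\dots,X_N)].
\]
This function is symmetric, convex and nondecreasing. Since $\tilde\omega>0$ implies $Q>\varepsilon$, Lemma \ref{lem:basic}(e) shows that $h_N$ becomes nonnegative after adding a constant that is $o(1)$. For continuous $k$ on $[a,b]^2$,
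\begin{align*}
\iint k\,h_N\,dF_m\,dF_m
&=\E\big[\omega\,T(\eta_N)\,|g|\,k(X_1,X_2)\big]+o(1)\\
&=\E\Big[\omega\,T(\eta_N)\,|g|\iint k\,d\eta_N\,d\eta_N\Big]+o(1).
\end{align*}
The first equality uses (a) and $|\tilde\omega-\omega T(\eta_N)|=O(1/N)$. The second uses symmetry and the uniform convergence $X_j-F^{-1}(U_j)\to0$. By the closure property,
\[
\int T(\eta)\,\eta\otimes\eta\,d\Pi(\eta)\in\cK_2 .
\]
Given $\eta_0$ in the support of $\Pi$, take $T=(s-\dist(\cdot,\eta_0))_+$, divide by $\int T\,d\Pi$, and let $s\downarrow0$. Since $\cK_2$ is closed, $\eta_0\otimes\eta_0\in\cK_2$. This proves the claim. Hence $\ell\ge\gamma$ on the support of $\Pi$.

The same computation with one variable and $T\equiv1$ shows that $\psi_\omega\ge-o(1)$ and that $\psi_\omega F_m$ converges weakly to $\bar\eta=\int\eta\,d\Pi$. Integration by parts on $[b_0,m]$ identifies $\Lambda_m(\psi_\omega)$ with the expression defining $\ell$, evaluated at $\psi_\omega F_m$. By the closure property, $\Lambda_m(\psi_\omega)\to\ell(\bar\eta)$. Since $\ell$ is linear and continuous on the closed convex cone $\cK_1$,
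\[
\ell(\bar\eta)=\int\ell\,d\Pi\ge\gamma\lim\E[\omega|g|].
\]
This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of sufficiency and of the upper bound on $\Delta_n$}\label{app:suff}
\begin{proof}[Proof of Proposition \ref{prop:upper}]
Extend $u$ to $\mathbb{R}^n$ as the supremum of the buyer's payoffs from its menu, including the outside option, and convolve with a radial mollifier. This preserves symmetry and feasibility. The functions converge uniformly, and their gradients converge boundedly almost everywhere. So we may assume that $u$ is smooth.

We fix $\rho$, and hence $\gamma$. We then choose $\varepsilon$ small, next $K$ large, and finally $n$ large. The constants $C$ depend on none of these choices. All $o(\cdot)$ terms are uniform in $u$.

\medskip\noindent\emph{Step 1: types below the price.}
Here $u\ge0$ is an admissible function of $n$ variables with $m=p$, and $0\le Ru\le b$. Split the expectation into its $\omega$ and $1-\omega$ parts. Lemmas \ref{lem:key}(d), \ref{lem:basic}(a) and \ref{lem:key}(c) give
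\begin{align*}
\E[Ru-pSu+pnr(p)u]
&\ge\gamma n\E[\omega u]+pr(p)\,n\E[(1-\omega)u]-C\E[(1-\omega)Ru]-o(n)\E u\\
&\ge\big(\min\{\gamma,pr(p)\}-C\varepsilon-o(1)\big)\,n\E u-C\beta_n .
\end{align*}
Since $pr(p)\to bf(b)>0$, for small $\varepsilon$ and large $n$ we obtain
\begin{equation}\label{eq:LZ}
L_Z\ge\E[u(t)\one\{\max\nolimits_jt_j<p\}]-C\beta_n .
\end{equation}

\noindent\emph{Step 2: splitting $L_W$.}
Let $\theta(m)=(1-N(m-p)/K)_+$ on $[p,b]$. Write $L_W=L_1+L_2$ and $\cE=\cE_1+\cE_2$, where the index $1$ inserts the weight $1-\theta\omega$ in the expectation and the index $2$ inserts $\theta\omega$. Put
\[
V(m)=\E[\omega|g_m|],\qquad Y=N\int_p^b\theta\varphi V\,dm .
\]
By \eqref{eq:growth}, $\varphi$ is bounded on $J_K$ by a constant that depends only on $F$ and $K$. So by Lemma \ref{lem:coercive}, an error of size $o(N)\varphi\|g_m\|$ integrates over $J_K$ to $o(1)\cE$. We use this repeatedly. Outside $J_K$ we have $\theta=0$, and no error terms arise.

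\medskip\noindent\emph{Step 3: the term $L_1$.}
By Lemma \ref{lem:basic}(a),
\[
G\,\E[(1-\theta\omega)S]\le C\,\E[(1-\theta\omega)R]+O(\|g_m\|)\one\{m\in J_K\}.
\]
By \eqref{eq:growth} there is $K_1$, depending only on $F$, such that $\varphi$ exceeds twice this constant $C$ on $[p,b]\setminus J_{K_1}$. Take $K\ge K_1$. On $J_{K_1}$ we have $1-\theta\omega\le(1-\omega)+K_1/K$. There, Lemmas \ref{lem:key}(c) and \ref{lem:basic}(d) give
\[
\E[(1-\theta\omega)R]\le\big(C\varepsilon+C/K+o(1)\big)N\|g_m\|+b\beta_N .
\]
Applying Lemma \ref{lem:coercive} on $J_{K_1}$, we conclude that
\begin{equation}\label{eq:L1}
L_1\ge\tfrac12\cE_1-\big(C\varepsilon+C/K+o(1)\big)\cE-C\beta_N .
\end{equation}

\noindent\emph{Step 4: the term $L_2$.}
The cutoff $\omega$ does not depend on $m$, and $\theta v$ vanishes at $p$ and at $b$. So \eqref{eq:flow} gives
\begin{equation}\label{eq:parts}
\int_p^b\theta v\,\E[\omega(P+S)]\,dm=\int_p^b(\theta'v+\theta v')\,\E[\omega g_m]\,dm .
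\end{equation}
Note that $vP+\varphi R-GS=v(P+S)+\varphi(R-mS)$. Using \eqref{eq:parts} and \eqref{eq:growth}, and then \eqref{eq:v} and Lemma \ref{lem:key}(d),
\begin{align*}
L_2&=\int_p^b\theta'v\,\E[\omega g_m]\,dm+\int_p^b\theta\varphi\,\E\big[\omega\big(R-mS+(mNr+O(1))g_m\big)\big]\,dm\\
&\ge N\int_{J_K}\varphi\,(\gamma\theta-b/K)\,V\,dm-o(1)\cE .
\end{align*}
Since $1-\theta\omega\ge(1-\theta)\omega$, Lemma \ref{lem:key}(b) gives
\[
\tfrac14\cE_1\ge\frac\varepsilon C\,N\int_{J_K}\varphi\,(1-\theta)V\,dm-o(1)\cE .
\]
Choose $K$ so large that $b/K\le\min\{\gamma/2,\varepsilon/C\}$. Then $b/K\le\theta\gamma/2+(1-\theta)\varepsilon/C$, and hence
\begin{equation}\label{eq:L2}
L_2+\tfrac14\cE_1\ge\tfrac\gamma2Y-o(1)\cE .
\end{equation}

\noindent\emph{Step 5: $Y$ controls $\cE_2$.}
By Lemmas \ref{lem:key}(b) and \ref{lem:basic}(a), both $\E[\omega R]$ and $\E[\omega S^*]$ are at most $CNV+o(N)\|g_m\|$. In \eqref{eq:parts} we have $\theta'\le0$, $0\le v\le b\varphi$ and $|v'|\le CN\varphi$. Also $\E[\omega g_m]\ge-o(1)\|g_m\|$ by Lemma \ref{lem:key}(a). Hence $\int\theta v\,\E[\omega P]\le CY+o(1)\cE$, and so
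\[
\cE_2\le CY+o(1)\cE .
\]
Combining this with \eqref{eq:L1} and \eqref{eq:L2},
\[
L_W\ge\big(\min\{1/4,\gamma/C\}-C\varepsilon-C/K-o(1)\big)\cE-C\beta_N .
\]
For small $\varepsilon$, large $K$ and large $n$, the coefficient of $\cE$ exceeds some $\delta>0$. Lemma \ref{lem:identity} and \eqref{eq:LZ} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} when $\Gamma(F)>0$]
Here $\cB$ is empty, so $\beta_N=\beta_n=0$. Averaging a feasible $u$ over permutations of the items gives a symmetric feasible $\bar u$ with the same revenue. By Proposition \ref{prop:upper}, $\Rev(u)\le pG(p)$ for large $n$.

If equality holds, then $\bar u=0$ on $[a,p]^n$, and $P=R=0$ almost everywhere above the price. So $\bar u=u^*$. The gradient of $u^*$ is almost everywhere an extreme point of the set of allocations. Therefore each function in the average has the same gradient as $u^*$. Since $u\ge0$, it also vanishes on $[a,p]^n$. Hence $u=u^*$.
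\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:rate}]
Let $H(\eta)$ be the relative entropy of $\eta$ with respect to $F$. It is convex and lower semicontinuous, and it vanishes only at $F$. Sanov's theorem (Dembo and Zeitouni, 1998, Theorem 6.2.10) states that
\[
\limsup_N\tfrac1N\log\Pr[\eta_N\in\mathcal A]\le-\inf_{\mathcal A}H
\]
for every closed set $\mathcal A$. By Proposition \ref{prop:upper} and symmetrization, $\Delta_n\le C(\beta_N+\beta_n)$ for large $n$. Letting $\rho\downarrow0$ and using compactness, we obtain
\[
\limsup_n\tfrac1n\log\Delta_n\le-\inf_\cB H .
\]
Since $\ell(F)=bf(b)>0$, the compact set $\cB$ does not contain $F$. So $\inf_\cB H>0$, which proves the first assertion.

Now let $\Gamma(F)<0$, and fix $\psi_0\in\Psi$ with $\int\psi_0\,dF=1$ and $\Lambda(\psi_0)<0$. Clearly $\inf_\cB H\le I(F)<\infty$. For the reverse inequality, let $\eta\in\cB$ have finite entropy, so that $\eta=\psi F$. Normalize the approximations $\psi_s\in\Psi$ from the proof of Lemma \ref{lem:tilts}. Then $\Lambda(\psi_s)\to\ell(\eta)\le0$, and $H(\psi_sF)\to H(\eta)$ by dominated convergence. Sums of log-convex functions are log-convex. So for $\tau\in(0,1)$ and small $s$, the function $(1-\tau)\psi_s+\tau\psi_0$ satisfies the constraints in \eqref{eq:I}. Convexity of $H$ gives $I(F)\le(1-\tau)H(\eta)+\tau H(\psi_0F)$. Letting $\tau\downarrow0$ shows that $I(F)=\inf_\cB H$.
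\end{proof}

\subsection{Proof of necessity and of the lower bound on $\Delta_n$}\label{app:nec}
The following construction works under Assumption \ref{asm} and under the hypothesis of Theorem \ref{thm:thin}. Let $k:\mathbb{R}\to\mathbb{R}$ be smooth, convex and nonincreasing, with $|k'|\le\lambda$. Let $\Theta(z)=e^z$ for $z\le0$ and $\Theta(z)=1+z$ for $z>0$. For a type with highest value $m$ and other values $X$, put
\[
z=\sum_{j=1}^Nk(m-X_j),\qquad w=\Theta(z),\qquad u=(m-p+\sigma w)_+ .
\]
For fixed $m$, the function $w$ is admissible. Define
\[
L(w)=G(p)\,\E[w]\big|_{m=p}-\int_p^b\varphi\,\E[w+Rw]\,dm,
\]
\[
A(m)=\int_a^me^{k(m-x)}dF(x),\qquad
D(m)=mf(m)e^{k(0)}+\int_a^mx\,k'(m-x)\,e^{k(m-x)}dF(x).
\]

\begin{lem}\label{lem:perturb}
Let $0<\sigma\le1/(n\lambda)$, and suppose that $m_0=p-\sigma\Theta(Nk(0))>b_0$. Then $u$ is feasible, and
\begin{equation}\label{eq:gain}
\Rev(u)-pG(p)=\sigma L(w)+\int_{m_0}^p\E\big[\one\{u>0\}(v-\sigma\varphi Rw+\sigma GSw)\big]\,dm .
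\end{equation}
Moreover,
\begin{equation}\label{eq:product}
\frac{L(e^z)}n=\lim_{m\uparrow b}mfA^N-\int_p^bA^{N-1}\Big[\big((mf)'+f\big)A+NfD\Big]dm .
\end{equation}
\end{lem}

\begin{proof}
Let $u_i(t)=t_i-p+\sigma\Theta\big(\sum_{j\ne i}k(t_i-t_j)\big)$. This function is convex, and its gradient is a probability vector because $\sigma N\lambda\le1$. The arguments of $\Theta$ in $u_i$ and $u_l$ differ by at most $n\lambda|t_i-t_l|$. So $u_i\ge u_l$ whenever $t_i\ge t_l$. Hence $u=\max\{0,u_1,\dots,u_n\}$, which is feasible.

A type with $u>0$ pays $m-\sigma Rw-u=p-\sigma(w+Rw)$. So the types with $m\ge p$ pay in total
\[
pG(p)+\sigma L(w)-G(p)\E[u]\big|_{m=p}.
\]
Types with $m<m_0$ buy nothing. Along quantile paths, $du/dm=\one\{u>0\}(1-\sigma Sw)$ almost everywhere. Hence
\[
G(p)\E[u]\big|_{m=p}+\int_{m_0}^p\varphi\,\E u\,dm=\int_{m_0}^pG\,\E[\one\{u>0\}(1-\sigma Sw)]\,dm .
\]
Adding the payments of the types with $m\in[m_0,p]$ gives \eqref{eq:gain}.

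By independence, $\varphi\,\E e^z=nfA^N$ and $\varphi\,\E[R(e^z)]=nNfA^{N-1}(D-mA')$. Since $G(p)=p\varphi(p)$, the first term of $L(e^z)$ is $n\,mfA^N$ evaluated at $p$. Write it as its limit at $b$ minus the integral of its derivative. This gives \eqref{eq:product}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:rate} when $\Gamma(F)<0$]
Take $\psi$ as in \eqref{eq:I}. Extend $\log\psi$ affinely to $\mathbb{R}$, mollify it and renormalize. This changes $\Lambda(\psi)$ and the entropy arbitrarily little. So we may assume that $\log\psi$ is smooth, convex, nondecreasing and Lipschitz on $\mathbb{R}$. Let $h=\int\psi\log\psi\,dF$, fix $\delta>0$, and set
\[
k(y)=\log\psi(b-y)-h-\delta,\qquad \sigma=e^{-\delta N},\qquad q=e^{-(h+\delta)N}.
\]
The functions $A$ and $D$ are continuous at $b$, with $A(b)^N=q$ and $D(b)=e^{-h-\delta}\Lambda(\psi)<0$. Since $p\to b$, the bracket in \eqref{eq:product} is negative on $[p,b]$ for large $n$. Thus
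\[
L(e^z)\ge n\,bf(b)\,q .
\]
Also $p-m_0=O(\sigma N)$, so $m_0\to b$. Hence $A^N$ and $\E e^z=(A/F)^N$ are both $qe^{o(N)}$, uniformly on $[m_0,b]$.

We next compare $w$ with $e^z$. The quantities $w+Rw$ and $e^z+R(e^z)$ agree when $z\le0$, and otherwise differ by $O(N)e^z$. Under the law of $X$ reweighted by $e^z$, the summands of $z$ are i.i.d.\ and bounded, and their mean tends to $-\delta$ as $m\to b$. By Hoeffding's inequality, $\{z>0\}$ has exponentially small probability under that law. Therefore $L(w)=L(e^z)+o(q)$.

It remains to bound the integral in \eqref{eq:gain}. Where $u>0$ we have $p-m<\sigma w$, so $|v|\le CN\sigma w$ by \eqref{eq:growth}. On $[m_0,p]$ we have $\varphi\le C$, and Lemma \ref{lem:basic} gives $\E[Rw+S^*w]\le CN\E w$. Since $w\le e^z$ and $p-m_0=O(\sigma N)$, the integral has absolute value at most $\sigma^2qe^{o(N)}=o(\sigma q)$.

Hence $\Delta_n\ge\sigma q=e^{-(h+2\delta)N}$ for large $n$. This completes Theorem \ref{thm:main}. Letting $\delta\downarrow0$ and $h\downarrow I(F)$ completes Theorem \ref{thm:rate}.
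\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:thin}]
The hypothesis implies $x(1-F(x))\to0$ as $x\uparrow b$, so an optimal uniform price exists. Take $k(y)=-y/p$. Then $z\le0$, $w=e^z$, $A\le1$ and
\[
D(m)=mf(m)-\frac1p\int_a^mx\,e^{-(m-x)/p}\,dF(x).
\]
Since $p\to b$, for large $n$ we have $p>b_0$ and
\[
pD(p)\le p^2f(p)-e^{-1}\int_a^px\,dF<0 .
\]
On $[p,b)$ we have $(mf)'+f=(m^2f)'/m\le0$. Hence $(e^{m/p}D)'=e^{m/p}(mf)'\le0$, and $D<0$ on $[p,b)$. The limit in \eqref{eq:product} is zero, so $L(w)>0$.

Now fix $n$ and let $\sigma\downarrow0$. The interval $[m_0,p]$ has length $\sigma$, and $v=O(\sigma)$ on it. There $\E Rw$ and $\E S^*w$ are bounded, because $\partial_jw\le1/p$ and $\E[r(m)/r(X_j)]\le mr(m)$. So \eqref{eq:gain} equals $\sigma L(w)+O(\sigma^2)$, which is positive for small $\sigma$.
\end{proof}

\subsection{Omitted proofs in Subsection \ref{sub:Gamma}}\label{app:Gamma}
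\begin{proof}[Proof of Proposition \ref{prop:tests}]
(i) Apply Lemma \ref{lem:tilts} to $\delta_b\in\cL$, for which $\ell(\delta_b)=\kappa(b)$.

(ii) Move $b_0$ toward $b$ so that $bf(b)-xf(x)\ge(b-x)/C$ on $[b_0,b]$. For $\psi\in\Psi$,
\[
\Lambda(\psi)=bf(b)\psi(a)+\int_a^b\big(bf(b)-xf(x)\big)\psi'\,dx\ge\big(\psi(a)+\langle\psi\rangle\big)/C .
\]
By \eqref{eq:compare} with $m=b$, we have $\int\psi\,dF=\psi(a)+\int(1-F)\psi'\le\psi(a)+C\langle\psi\rangle$. So $\Gamma(F)>0$.

(iii) We have $\Lambda(e^{\lambda x})=\int e^{\lambda x}d\mu=e^{\lambda b}M(\lambda)$. So $\Gamma(F)>0$ forces $M>0$, and a negative value of $M$ forces $\Gamma(F)<0$.

Conversely, let $\eta=\psi F+\alpha\delta_b\in\cL$ with $\psi\ne0$. Let $\tau+\lambda x$ be the secant line of $\log\psi$ through $x_1$ and $x_2$, or a supporting line if $x_1=x_2$. Then $\lambda\ge0$. The function $\psi$ lies below $e^{\tau+\lambda x}$ on $[x_1,x_2]$ and above it elsewhere. Therefore
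\[
\ell(\eta)=\int\psi\,d\mu+\alpha\kappa(b)\ge e^{\tau+\lambda b}M(\lambda).
\]
Also $\ell(\delta_b)=\kappa(b)>0$. Since $\Gamma(F)$ is attained on $\cL$, it is positive if $M>0$ everywhere and nonnegative if $M\ge0$ everywhere.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:shift}]
Let $A_1(\psi)\ge0$ and $A_2(\psi)$ be the numerator and the denominator in the definition of $c_\infty$. For $c>-1$ put
\[
\Gamma_c=\inf\Big\{A_1(\psi)-(c+1)A_2(\psi):\ \psi\in\Psi,\ \int\psi\,dF=1\Big\}.
\]
This function is concave in $c$, and it equals $\Gamma(F^{(c)})$ for $c\ge0$. It is nonnegative exactly when $c\le c_\infty$. By \eqref{eq:compare}, for normalized $\psi$,
\[
A_2(\psi)=\int_0^1\big(f-f(1)F\big)\psi'\,dx-f(1)\le CA_1(\psi)-f(1).
\]
So $\Gamma_c\ge(c+1)f(1)>0$ when $0<c+1\le1/C$. Thus $c_\infty>-1$, and concavity gives $\Gamma_c>0$ on $(-1,c_\infty)$.
\end{proof}

\section*{References}
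\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Armstrong, M. (1999). Price discrimination by a many-product firm. \emph{Review of Economic Studies}, 66.

Basford, J., \& Condorelli, D. (2026). The optimality of the Straight-Jacket Auction. arXiv:2612.34781.

Cai, Y., \& Daskalakis, C. (2011). Extreme-value theorems for optimal multidimensional pricing. \emph{FOCS 2011}. arXiv:1106.0519.

Daskalakis, C., Deckelbaum, A., \& Tzamos, C. (2017). Strong duality for a multiple-good monopolist. \emph{Econometrica}, 85.

Dembo, A., \& Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications} (2nd ed.). Springer.

Diaconis, P., \& Freedman, D. (1980). Finite exchangeable sequences. \emph{Annals of Probability}, 8.

Haghpanah, N., \& Hartline, J. (2014). Multi-dimensional virtual values and second-degree price discrimination. arXiv:1404.1341.

Haghpanah, N., \& Hartline, J. (2021). When is pure bundling optimal? \emph{Review of Economic Studies}, 88.

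Hashimoto, K., Kuwahara, K., \& Nonaka, R. (2025). Selling multiple items to a unit-demand buyer via automated mechanism design. arXiv:2502.10086.

Kash, I., \& Frongillo, R. (2016). Optimal auctions with restricted allocations. \emph{EC 2016}. arXiv:1606.01610.

Marshall, A. W., \& Olkin, I. (1979). \emph{Inequalities: Theory of Majorization and Its Applications}. Academic Press.

Noda, S., \& Okada, G. (2026). No screening is more efficient with multiple objects. arXiv:2408.10077, version of September 2026.

Pavlov, G. (2011). Optimal mechanism for selling two goods. \emph{The B.E. Journal of Theoretical Economics}, 11.

Rochet, J.-C. (1985). The taxation principle and multi-time Hamilton--Jacobi equations. \emph{Journal of Mathematical Economics}, 14.

Thanassoulis, J. (2004). Haggling over substitutes. \emph{Journal of Economic Theory}, 117.

Thirumulanathan, D., Sundaresan, R., \& Narahari, Y. (2019). On optimal mechanisms in the two-item single-buyer unit-demand setting. \emph{Journal of Mathematical Economics}, 82. arXiv:1705.01821.

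\endgroup
\end{document}
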